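# The Price of Malicious Clients in Single-Pass Split Learning: Tight Bounds for Narrow Networks on Single-Index Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split learning (SL), one model travels from client to client while the access point (AP) sees only activations and labels. Pigeon-SL tolerates $N$ malicious clients by training $N+1$ clusters and keeping one. We determine how much of the discarded work a better defense can save on a family of smooth, even single-index classification tasks in dimension $d$. We consider all protocols that update a dense first layer linearly on fresh samples and do not merge checkpoints. The AP may schedule clients, roll back, validate and choose its gradient messages freely.

Let $r$ be the number of rows in a checkpoint plus the size of the shared validation set, and fix $\gamma\in(0,1)$. Suppose that there are at most $d$ clients, most of them honest, that $(N+1)r^2\le d^{1-2\gamma}$, and that at most $d^{2-\gamma}/r^2$ samples are processed. Then the number of client samples needed is $\Theta\big(\frac{N+1}{\ln(N+2)}\,d\ln d\big)$, and it is $\Theta((N+1)\,d\ln d)$ for fixed schedules. The pigeonhole factor can therefore be improved by a logarithm and no more.

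The lower bounds come from a random rotation of the weights that leaves every validation activation unchanged. In the same model, if each cluster uses at most a small multiple of $d$ samples per round, this attack keeps Pigeon-SL and Pigeon-SL+ near chance accuracy for $d^{2-\gamma}/r^2$ samples, even when $N=1$.

## I. Introduction

Edge devices often hold too little data to train a model alone and cannot upload what they hold. Split learning [2] lets them cooperate by cutting the network in two. The AP runs the upper layers, and the clients take turns running the lower layers and handing them on. Everything learned by the lower layers thus passes through each client's hands, out of the AP's sight.

Park, Quek and Seo [1] proposed Pigeon-SL to protect this relay. In each round, the $M$ clients are divided into $N+1$ clusters, so that one cluster is entirely honest. The cluster with the lowest loss on a shared reference set supplies the next model, and hand-offs are checked by comparing activations on that set. Only a $1/(N+1)$ fraction of the updates survives. Their Pigeon-SL+ restores the number of updates by training the winner for longer. Their analysis concerns convergence to a stationary point, and leaves open whether an *accurate* model can be obtained without paying the factor $N+1$.

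We show that on a standard task, and with a narrow first layer and a small reference set, nearly all of this factor must be paid. In single-index models with an even link, the first layer learns for about $d\ln d$ samples before the loss moves appreciably. A malicious client can erase this progress without changing any reference activation. The AP cannot tell that progress was lost, because it could not tell that progress had been made. It must guess a long run of honest clients blindly, and we compute the cost of doing so up to constant factors.

### A. Related Work

*1) Split Learning:* Besides [1], AP-side defenses include SafeSplit [3], which inspects the AP-side network and rolls back suspicious updates. We know of no earlier lower bound on the sample cost of AP-side defenses in SL.

*2) Robust Distributed Learning:* Zeno [4] ranks updates by validation loss. The lower bounds of [5], [6] come from clients that misrepresent their data, and they apply to a server that sees full gradients. Our attackers use genuine samples and labels, and the loss comes from the AP's limited view. Yin et al. [7] observed that Byzantine workers can hold training near a saddle. They, and Allen-Zhu et al. [8], give defenses that aggregate gradients. Das et al. [9] recover single-index models from corrupted data that the learner sees in full. Gaining a logarithm by guessing a clean subset is a classical idea [10], [11], which we use for the upper bound.

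*3) Single-Index Models:* Ben Arous et al. [12] proved that online spherical SGD with a bounded step-size parameter needs order $d\ln d$ samples when the information exponent is two. Barzilai and Shamir [13] give lower bounds for standard SGD on more general networks. The case $N=0$ of our bound is in line with these works, and our contribution is the dependence on $N$. Progress that the loss does not reveal was highlighted in [14].

Saad-Falcon et al. [15], following [16], show that a principal direction costs order $d^2$ samples when only two measurements of each sample are seen. This is the scale at which our AP stops being blind. Their bound does not apply directly, because SL clients write whole inputs into the weights. Controlling a geometrically growing overlap is in the spirit of [17], and our training routine is the block power method [18], [19].

### B. Contributions, Organization and Notations

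*1) Summarized Contributions:* The following hold for the single-pass protocols of Section II, under (A1)–(A3) and for large $d$.

- With $M\le d$ clients, every protocol needs $\Omega\big(\frac{N+1}{\ln(N+2)}d\ln d\big)$ samples to beat chance by a constant. Every fixed schedule needs $\Omega((N+1)d\ln d)$ (Theorem 1).
- If also $N<M/2$, clusters that are never mixed attain both bounds with nearly optimal accuracy (Theorem 2).
- Redrawing the clusters in short rounds, as in [1], fails for as long as (A3) holds, which is nearly $d^2$ samples for constant $r$ (Theorem 3).

*2) Organization:* Section II sets up the model. Section III gives the attack and the defense, Section IV states the results, and Section V concludes. All proofs are in the appendices.

*3) Notations:* We write $[a]=\{1,\dots,a\}$, $\|\cdot\|$ for the Euclidean norm and $G$ for a standard normal variable. Constants $c,C>0$ may change from line to line. They, and all $o(1)$ terms as $d\to\infty$, depend only on the link $f$ and the fixed numbers $\gamma,\varepsilon$.

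## II. System Model

Let $v\in\mathbb R^d$ be an unknown unit vector and $f:\mathbb R\to[-1,1]$ a known link. A sample $(x,y)$ has $x$ uniform on the sphere of radius $\sqrt d$ and
$$\Pr(y\mid x)=\tfrac12\big(1+y f(v^{\mathsf T}x)\big),\qquad y\in\{\pm1\}.$$
The best possible accuracy is $\mathrm{Acc}^*=\frac12(1+\mathbb E|f(v^{\mathsf T}x)|)$. Each of $M$ clients can draw $D$ independent samples, so the total budget is $n=MD$. As in [1], a reference set of $D_o\ge0$ further samples is known to everyone.

A *checkpoint* is a matrix $W\in\mathbb R^{h\times d}$, and we put $r=h+D_o$. The AP chooses $W_0$ and then runs $\bar n\ge 1$ steps. In step $t$ it picks any existing checkpoint $W_{\pi(t)}$ and one of two actions.

- *Training step.* The AP picks a client $m_t$ that has budget left. The client draws a fresh sample and sends $(W_{\pi(t)}x_t,y_t)$. The AP replies with any $A_t\in\mathbb R^{h\times h}$ and $g_t\in\mathbb R^h$. An honest client stores
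$$W_t=A_tW_{\pi(t)}+g_tx_t^{\mathsf T}.\tag{1}$$
- *Test step.* A trusted party draws a fresh sample and reports $(W_{\pi(t)}x_t,y_t)$. Nothing is stored, and the sample is not charged to $n$.

For every checkpoint, the AP is also told the true values of $WW^{\mathsf T}$ and of $Wx^o$ for all reference inputs $x^o$. A stored checkpoint cannot be altered, which idealizes the hand-off check of [1]. All choices of the AP may be randomized and may depend on everything it has seen.

At the end, the AP outputs a checkpoint $W$ and a function $\varphi:\mathbb R^h\to\{\pm1\}$. We write $\mathrm{Acc}$ for the population accuracy of $x\mapsto\varphi(Wx)$. A protocol has a *fixed schedule* if the action, parent and client of every step are deterministic.

This model contains single-pass SL for any network whose first layer is dense. The gradient of that layer on one sample has the form $gx^{\mathsf T}$, and the AP can simulate the biases and all later layers. Weight decay and normalization are choices of $A_t$. Momentum buffers and the inputs of the current mini-batch can be kept in spare rows. With $h_1$ first-layer neurons and batch size $B$, it suffices to take $h=2h_1+B$.

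A set $\mathcal B$ of $N<M$ clients is malicious. It is chosen before training, independently of $v$, the samples and the AP's coins. Its members may send and store anything. An *honest path* is a sequence of training steps by honest clients in which each step loads the checkpoint of the preceding one.

## III. Rotation Attack and Permanent Clusters

### A. Illustrative Example

This subsection gives intuition only. Take one neuron with unit weight vector $u$, no reference set, and overlap $\mu=u^{\mathsf T}v$.

1. *Hidden progress.* Initially $\mu^2\approx1/d$. Honest training doubles it about once every $d$ samples.
2. *Weak evidence.* Since $f$ is even, a pair $(u^{\mathsf T}x,y)$ differs from pure noise by about $\mu^4$ in relative entropy. The first $c\ln d$ doublings are thus invisible in far fewer than $d^2$ samples.
3. *Erasure.* A malicious client rotates $u$ at random, which returns $\mu^2$ to about $1/d$.

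The AP therefore needs an honest path of about $d\ln d$ steps, and has no feedback with which to find one.

### B. Rotation Attack

A malicious client sends its true activation and label, and computes the honest update $W_t^+$ from (1). It then draws $\Theta_t$ uniformly from the orthogonal matrices that fix every reference input, and stores
$$W_t=W_t^+\Theta_t^{\mathsf T}.\tag{2}$$
The attack needs no coordination and no knowledge of $v$. The matrices $W_t$ and $W_t^+$ have the same Gram matrix, the same reference activations and hence the same validation loss.

### C. Training with Permanent Clusters

The matching defense uses two rows, no reference samples and no test steps.

**Algorithm 1** (parameters $R,B,J,b$).

1. Form $R$ disjoint clusters of $\lfloor M/R\rfloor$ clients. Draw a uniform unit vector $u_0$.
2. Each cluster starts from $u_0$ and shares its steps evenly among its members. For $j=0,\dots,J-1$, it uses $B$ fresh samples to compute
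$$q_j=\frac1B\sum_{i=1}^B y_i(u_j^{\mathsf T}x_i)x_i,\qquad u_{j+1}=q_j/\|q_j\|.$$
3. Every client evaluates each cluster's classifier $\operatorname{sign}f(u_J^{\mathsf T}x)$ on $b$ fresh samples.
4. Output the classifier whose median empirical accuracy over the clients is largest.

The rows of a checkpoint hold $u_j$ and the running sum for $q_j$. Normalizing takes one more training step with $g_t=0$, and is skipped if $q_j=0$. Evaluations are training steps whose checkpoints are discarded.

## IV. Sample Complexity Analysis

Fix $\gamma\in(0,1)$ and $\varepsilon\in(0,\frac12)$. We use three assumptions.

**(A1)** The link $f$ is even and twice continuously differentiable, with $|f|\le1-\eta$ and $|f'|,|f''|\le\Lambda$ for some $\eta,\Lambda>0$.

**(A2)** $\mathbb Ef(G)=0$ and $\nu:=\mathbb E[G^2f(G)]\ne0$.

**(A3)** The total number of steps satisfies $\bar n\le d^{2-\gamma}/r^2$.

For example, $f(u)=\frac12(e^{-1/2}-\cos u)$ satisfies (A1) and (A2).

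The main lemma turns learning into a blind search for an honest path. It measures paths by weight rather than length, because an AP that rolls back can keep only its most useful samples. Let $V_0$ consist of the reference set and the AP's coins.

**Lemma 1.** *Assume (A1)–(A3). Let $v$ be uniform, let $\mathcal B$ have any law, and let its members use (2). There are vectors $z_t\in\mathbb R^r$ such that the AP's observations are computed from the reference set, $W_0$, its choices of parents and replies, and the pairs $(z_t,y_t)$. The rule that computes them involves neither $\mathcal B$ nor client identities.*

*Put $V_t=(V_0,(z_i,y_i)_{i\le t})$. There are a constant $c_0>0$, a law $Q$, and a weight $w_t\ge0$ for each training step, determined by $(\mathcal B,V_t)$, with the following properties.*

1. *Under $Q$, the variables $\mathcal B$ and $V_0$ keep their laws, and $\mathcal B,V_0,(z_1,y_1),\dots,(z_{\bar n},y_{\bar n})$ are independent.*
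2. *$\mathbb E_Q[e^{w_t/4}\mid\mathcal B,V_{t-1}]\le2$.*
3. *With $K=c_0d\ln d$,*
$$\Pr(\mathrm{Acc}>\tfrac12+\varepsilon)\le Q(\text{some honest path has total weight}>K)+o(1).$$

*Proof:* See Appendix B.

Write $\bar N=(N+1)/\ln(N+2)$.

**Theorem 1.** *Assume (A1)–(A3) and $M\le d$, and let $v$ be uniform. There is $c>0$ such that, for large $d$, attack (2) forces $\mathrm{Acc}\le\frac12+\varepsilon$ with probability at least $1-\varepsilon$ in each of the following cases.*

*(a) The protocol is arbitrary, $n\le c\bar Nd\ln d$, and $\mathcal B$ is a uniform $N$-subset of $[M]$.*

*(b) The schedule is fixed, $n\le c(N+1)d\ln d$, and $\mathcal B$ is a suitable $N$-subset that depends only on the schedule.*

*Proof:* See Appendix C.

By averaging, each such protocol fails on some fixed $v$ and $\mathcal B$. Both bounds are attained.

**Theorem 2.** *Assume (A1), (A2), $h\ge2$ and $2N<M\le d$. There is $C$ such that, for large $d$, Algorithm 1 with suitable parameters achieves $\mathrm{Acc}\ge\mathrm{Acc}^*-\varepsilon$ with probability at least $1-\varepsilon$. This holds for every $v$, every $\mathcal B$ and every attack,*

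*(a) with random clusters, if $n\ge C\bar Nd\ln d$;*

*(b) with $N+1$ deterministic clusters and a fixed schedule, if $n\ge C(N+1)d\ln d$.*

*In both cases it takes $O((N+1)d\ln d)$ steps.*

*Proof:* See Appendix D.

To describe the schemes of [1], call a protocol *re-clustering with round size $S$* if it runs in rounds of the following form.

- The AP draws a fresh, uniformly random ordered partition of the clients into $N+1$ equal clusters.
- Each cluster extends the current checkpoint by one chain of at most $S$ training steps, with at least one step by each member.
- The end of one chain, the winner, becomes the current checkpoint.

The AP's decisions may use all its observations, but they refer to clients only by their positions in the partitions. Within our model, Pigeon-SL and Pigeon-SL+ have this form. For the latter, $S$ includes the winner's extra subrounds.

**Theorem 3.** *Assume (A1)–(A3) and $N\ge1$, and let $v$ be uniform. There is $c>0$ such that the following holds for large $d$. For every re-clustering protocol with $S\le cd$ and every $\mathcal B$ of size $N$, attack (2) forces $\mathrm{Acc}\le\frac12+\varepsilon$ with probability at least $1-\varepsilon$.*

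*Proof:* See Appendix E.

**Remark 1 (Interpretation of the Bounds).** If $(N+1)r^2\le d^{1-2\gamma}$, then Algorithm 1 satisfies (A3) for large $d$. Since $\mathrm{Acc}^*$ tends to a limit above $\frac12$, Theorems 1 and 2 then match for all small $\varepsilon$, as shown in Table I. In particular, no scheduling or validation rule recovers the attack-free sample cost as $N$ grows.

**Table I.** Samples needed to learn under the conditions of Theorem 2 and Remark 1.

| Protocols | Samples |
|---|---|
| All protocols obeying (A3) | $\Theta\big(\frac{N+1}{\ln(N+2)}\,d\ln d\big)$ |
| Fixed schedules obeying (A3) | $\Theta((N+1)\,d\ln d)$ |
| Re-clustering with $S\le cd$ and $N\ge1$ | more than $d^{2-\gamma}/r^2$, tests included |

**Remark 2 (Scope).** Some restriction on $r$ is needed, since with $h=d$ the AP can read the inputs. We do not claim that the power $r^2$ in (A3) is optimal. The model excludes multiple epochs, convolutional first layers, coordinate-wise optimizers, averaging of checkpoints and direct inspection of the weights. It therefore does not cover the experiments of [1]. Data reuse is known to help on related tasks even without attackers [20].

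## V. Conclusion

On even single-index tasks, narrow single-pass SL pays a factor $\Theta(N/\ln N)$ in samples for a large number $N$ of malicious clients, within the regime of Table I. With a fixed schedule it pays the pigeonhole factor $\Theta(N)$. Clusters that stay separate attain both bounds, whereas redrawing them in short rounds exposes all accumulated progress to the attacker. Whether data reuse or wider layers remove the dependence on $N$ remains open.

## Appendix A: Useful Lemmas with Proofs

By (A3), we may assume $r\le d/2$. We use one standard fact. If $x$ is uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$ and $\Pi$ is an orthogonal projection of rank $q$, then
$$\mathbb E\|\Pi x\|^{2k}\le\mathbb E(\chi_q^2)^k\qquad(k=1,2,\dots).\tag{3}$$
Indeed, a standard Gaussian vector equals $x$ times an independent scalar whose even moments are at least one.

**Lemma 2.** *Under attack (2), every checkpoint can be written as $W_t=\Gamma_tU_t^{\mathsf T}$. Here $U_t\in\mathbb R^{d\times r}$ has orthonormal columns, and the first $D_o$ of them are a fixed basis $U^o$ of the span of the reference inputs. Write*
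$$x_t=U_{\pi(t)}z_t+\rho_t\omega_t,\qquad\rho_t=\sqrt{d-\|z_t\|^2},$$
*where $\omega_t$ is a unit vector orthogonal to the columns of $U_{\pi(t)}$. An honest step gives $U_t=[U_{\pi(t)},\omega_t]O_t$, and a malicious step gives $\Theta_t$ times this matrix. The matrix $O_t\in\mathbb R^{(r+1)\times r}$ has orthonormal columns. Both $O_t$ and $\Gamma_t$ are functions of $(\Gamma_{\pi(t)},z_t,A_t,g_t)$ alone.*

*Proof:* The reference inputs are almost surely linearly independent. Extend $U^o$ to a matrix $U_0$ whose range contains the rows of $W_0$.

For a training step, (1) reads
$$W_t^+=\Xi\,[U_{\pi(t)},\omega_t]^{\mathsf T},\qquad\Xi=[A_t\Gamma_{\pi(t)}+g_tz_t^{\mathsf T},\ \rho_tg_t].$$
The $h$ rows of $\Xi$ and the first $D_o$ coordinate vectors span at most $r$ dimensions of $\mathbb R^{r+1}$. By a fixed measurable rule, choose $O_t$ to begin with those coordinate vectors and to have this span in its range. Then $\Xi=\Xi O_tO_t^{\mathsf T}$, so $\Gamma_t=\Xi O_t$ works.

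Attack (2) multiplies the new basis by $\Theta_t$. This changes neither $U^o$ nor $\Gamma_t$. ∎

Define the *overlap* $\mu_t=U_t^{\mathsf T}v$, and put $\xi_t=\omega_t^{\mathsf T}v$ and $\alpha_t=\mu_{\pi(t)}^{\mathsf T}z_t$. An honest step gives
$$\mu_t=O_t^{\mathsf T}\begin{pmatrix}\mu_{\pi(t)}\\ \xi_t\end{pmatrix}.\tag{4}$$
The first $D_o$ coordinates of $\mu_t$ always equal $\mu^o=U^{o\mathsf T}v$. After a malicious step, the last $h$ coordinates are $\sqrt{1-\|\mu^o\|^2}$ times $h$ coordinates of a fresh uniform unit vector in $\mathbb R^{d-D_o}$.

Consider one step from a checkpoint with overlap $\mu$, and drop the index $t$. Given the past, $z$ has the law of $r$ coordinates of $x$, and
$$\xi=\sqrt{\frac{1-\|\mu\|^2}{d-r}}\;T,\qquad v^{\mathsf T}x=\alpha+\tau T,\qquad\tau^2=\frac{(1-\|\mu\|^2)(d-\|z\|^2)}{d-r}.$$
Here $T$ is independent of $z$, and is one coordinate of a uniform point on the sphere of radius $\sqrt{d-r}$ in $\mathbb R^{d-r}$. Put $F(\mu,z)=\mathbb E_Tf(\alpha+\tau T)$, so that $\Pr(y\mid z)=\frac12(1+yF)$. Conditioning on $(z,y)$ tilts the law of $T$ by the density
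$$\frac{1+yf(\alpha+\tau T)}{1+yF(\mu,z)}\le\frac2\eta.\tag{5}$$

**Lemma 3.** *For every $\mu$ with $\|\mu\|\le1$,*
$$\mathbb E_zF(\mu,z)^2\le C\Big(\|\mu\|^4+\frac{r^2}{d^2}\Big),\qquad|\mathbb E[\xi\mid z,y]|\le\frac{C|\alpha|}{\sqrt d},\qquad\mathbb E[\xi^4\mid z,y]\le\frac C{d^2}.$$

*Proof:* Write $G=T\chi$, where $\chi\ge0$ is independent of $T$ and $(d-r)\chi^2$ is chi-squared with $d-r$ degrees of freedom. Then
$$2(1-\mathbb E\chi)=\mathbb E(\chi-1)^2\le\mathbb E(\chi^2-1)^2=\frac2{d-r}.$$
Expanding $f(T\chi)$ to second order around $\chi=1$ and using $\mathbb Ef(G)=0$ gives $|\mathbb Ef(T)|\le2\Lambda/(d-r)$.

For fixed $\tau$, the map $\alpha\mapsto\mathbb Ef(\alpha+\tau T)$ is even, and its second derivative is bounded by $\Lambda$. Hence
$$|F|\le\tfrac\Lambda2\alpha^2+\Lambda|\tau-1|+\frac{2\Lambda}{d-r},\qquad|\tau-1|\le|\tau^2-1|\le\|\mu\|^2+\frac{\big|r-\|z\|^2\big|}{d-r}.$$
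The first claim follows because (3) gives $\mathbb E\alpha^4\le3\|\mu\|^4$ and $\mathbb E\|z\|^4\le3r^2$.

By symmetry, $\mathbb E[Tf(\tau T)]=0$, so $|\mathbb E[Tf(\alpha+\tau T)]|\le\Lambda|\alpha|$. With (5), this gives $|\mathbb E[T\mid z,y]|\le\Lambda|\alpha|/\eta$, and hence the second claim. The third follows from (5) and $\mathbb ET^4\le3$. ∎

## Appendix B: Proof of Lemma 1

*Step 1: The AP's view.* By Lemma 2, the AP observes $y_t$, the activation $\Gamma_{\pi(t)}z_t$ and the Gram matrix $\Gamma_t\Gamma_t^{\mathsf T}$. It also observes the reference activations $\Gamma_tU_t^{\mathsf T}x^o=\Gamma_tU_0^{\mathsf T}x^o$. This proves the first assertion. In particular, the schedule and all the matrices $O_t$ are functions of $V:=V_{\bar n}$.

*Step 2: The law $Q$.* By Appendix A, the variables $\mathcal B,V_0,\mu_0,(z_t,y_t,T_t,\mu_t)_t$ form a process whose transitions depend only on its own past. Call its law $P$.

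Define $Q$ by one change: each $y_t$ is a fair sign, independent of $z_t$ and the past. We still draw $T_t$ from (5), and the overlaps evolve by the same rules. Property 1 is immediate.

Write $\langle\cdot\rangle=\mathbb E_Q[\,\cdot\mid\mathcal B,V]$. Under $Q$, each pair $(z_t,y_t)$ is independent of all earlier variables. So, conditionally on $(\mathcal B,V)$, the overlaps are generated in order by the rules above, with the values in $V$ inserted. In particular, the conditional law of $\mu_t$ depends only on $(\mathcal B,V_t)$.

*Step 3: Weights.* Define
$$H_t=\langle\|\mu_t\|^4\rangle^{1/2},\qquad w_t=\langle\alpha_t^4\rangle^{1/2}/H_{\pi(t)},$$
with $w_t=0$ if $H_{\pi(t)}=0$. Otherwise $w_t^2=\int(u^{\mathsf T}z_t)^4\,d\lambda(u)$ for a probability measure $\lambda$ on unit vectors. Namely, $\lambda$ is the conditional law of the direction of $\mu_{\pi(t)}$, tilted by $\|\mu_{\pi(t)}\|^4$. It is determined by $(\mathcal B,V_{t-1})$.

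Condition on $(\mathcal B,V_{t-1})$. Jensen's inequality and (3) give $\mathbb Ew_t^k\le\mathbb EG^{2k}$ for $k\ge2$, and hence $\mathbb Ew_t\le\sqrt3$. Therefore
$$\mathbb Ee^{w_t/4}\le\mathbb Ee^{G^2/4}+\frac{\sqrt3-1}4=\sqrt2+\frac{\sqrt3-1}4<2,$$
which is property 2.

*Step 4: Overlap at the start of a path.* We show that $H_t\le Cr/d$ if $t=0$ or step $t$ is malicious.

Given $V_0$, the density of $v$ relative to the uniform law is at most $(2/\eta)^{D_o}$. By (3), the variable $Y=d\|\mu_0\|^2/4$ thus satisfies
$$\langle e^Y\rangle\le(2/\eta)^{D_o}2^{r/2}\le e^{Cr}.$$
Its tail at $u$ is at most $e^{Cr-u}$, so $\langle Y^2\rangle\le Cr^2$ and $H_0\le Cr/d$.

After a malicious step, the description following (4), together with (3), gives $H_t\le H_0+\sqrt3\,h/(d-D_o)\le Cr/d$.

*Step 5: Growth along a path.* Let $t_1,\dots,t_j$ be an honest path whose first step loads $t_0$, where $t_0$ is zero or a malicious step. Iterating (4) gives
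$$\mu_{t_j}=\Phi\,(\mu_{t_0}^{\mathsf T},\xi_{t_1},\dots,\xi_{t_j})^{\mathsf T},$$
where $\Phi\in\mathbb R^{r\times(r+j)}$ is a function of $V$. Each step replaces $\Phi$ by $O^{\mathsf T}\operatorname{diag}(\Phi,1)$, so the rows of $\Phi$ are orthonormal.

Write $\xi_{t_i}=\beta_i+\zeta_i$, where $\beta_i$ is the mean of $\xi_{t_i}$ under (5). Conditionally on $(\mathcal B,V)$, the matrix $\Phi$ is constant and the $\zeta_i$ are martingale differences. Lemma 3 gives
$$\langle\beta_i^4\rangle^{1/2}\le\frac Cd\,w_{t_i}H_{t_{i-1}},\qquad\langle\zeta_i^4\rangle^{1/2}\le\frac Cd.$$

Put $Z_k=\sum_i\Phi_{k,r+i}\zeta_i$ for $k\in[r]$. Burkholder's inequality [21] states that $\mathbb E(\sum_iY_i)^4\le C\,\mathbb E(\sum_iY_i^2)^2$ for martingale differences $Y_i$, with an absolute constant. Combining it with Minkowski's inequality gives
$$\langle Z_k^4\rangle^{1/2}\le C\sum_i\Phi_{k,r+i}^2\langle\zeta_i^4\rangle^{1/2}\le\frac Cd.$$

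Since $\Phi$ is a contraction,
$$\|\mu_{t_j}\|^2\le3\|\mu_{t_0}\|^2+3\sum_{k=1}^rZ_k^2+3\sum_{i=1}^j\beta_i^2.$$
Take conditional $L^2$ norms and use Step 4. For some $C_1\ge1$,
$$H_{t_j}\le\frac{C_1r}d+\frac{C_1}d\sum_{i=1}^jw_{t_i}H_{t_{i-1}}.$$
The same bound holds for every prefix of the path, including the empty one. The right side therefore grows by a factor of at most $1+C_1w_{t_i}/d$ at step $i$. Hence
$$H_{t_j}\le\frac{C_1r}d\exp\Big(\frac{C_1}d\sum_{i=1}^jw_{t_i}\Big).\tag{6}$$

Let $\mathrm{age}(t)$ be the weight of the longest honest path ending at $t$. It is zero if $t=0$ or step $t$ is malicious. Set $c_0=\gamma/(4C_1)$. By (6) and (A3),
$$\mathrm{age}(t)\le K\ \Longrightarrow\ H_t\le\bar H:=C_1r\,d^{\gamma/4-1},\qquad\bar n\bar H^2\le C_1^2d^{-\gamma/2}.\tag{7}$$

*Step 6: Return to the true law.* Let $\sigma$ be the first step whose age exceeds $K$, with $\sigma=\infty$ if there is none. The weights are fixed functions of $(\mathcal B,V_t)$, so $\sigma$ is a stopping time under both laws. Let $P^\sigma$ and $Q^\sigma$ be the laws of the process stopped at $\min(\sigma,\bar n)$.

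Only the transitions of the labels differ. Given the past and $z_t$, their relative entropy is $-\frac12\ln(1-F^2)\le F^2/(2\eta)$. The event $\{\sigma\ge t\}$ is determined by $(\mathcal B,V_{t-1})$, and on it $\mathrm{age}(\pi(t))\le K$. The chain rule, Lemma 3 and (7) give
$$\mathrm{KL}(Q^\sigma\|P^\sigma)\le C\sum_{t=1}^{\bar n}\mathbb E_Q\Big[\mathbf 1_{\{\sigma\ge t\}}\Big(H_{\pi(t)}^2+\frac{r^2}{d^2}\Big)\Big]\le Cd^{-\gamma/2}.$$

Let $\mathcal E$ be the event that $\sigma=\infty$ and that every checkpoint has $\|\mu_t\|^2\le d^{-\gamma/8}$. Conditional Markov inequalities and (7) give
$$Q(\mathcal E^c)\le Q(\sigma<\infty)+(\bar n+1)\bar H^2d^{\gamma/4}=Q(\sigma<\infty)+o(1).$$
The stopped process determines $\mathcal E$. By Pinsker's inequality, $P(\mathcal E^c)\le Q(\sigma<\infty)+o(1)$.

Finally, a classifier built on checkpoint $t$ has accuracy $\frac12+\frac12\mathbb E_z[\varphi(\Gamma_tz)F(\mu_t,z)]$. By Lemma 3, this is at most $\frac12+C(\|\mu_t\|^2+r/d)$, which is $\frac12+o(1)$ on $\mathcal E$. This proves property 3. ∎

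## Appendix C: Proof of Theorem 1

We work under $Q$ and write $w(I)=\sum_{t\in I}w_t$. Call a set $I$ of training steps *predictable* if $V_{t-1}$ determines whether $t\in I$. By property 2, the products $\prod_{t\in I,\,t\le j}(e^{w_t/4}/2)$ then form a supermartingale in $j$. If $|I|\le p$ always, Markov's inequality and $4\ln2<3$ give
$$Q\big(w(I)>3p+12\ln d\big)\le d^{-3}.\tag{8}$$
The *depth* of a training step is the number of training steps that lead to it from $W_0$, itself included.

*Part (b).* Put $\ell=\lfloor K/4\rfloor$. For $c\le c_0/5$ and large $d$, we have $n<(N+1)\ell$. Some residue class of depths modulo $\ell$ therefore contains at most $N$ training steps. Let $\mathcal B$ contain the clients of those steps.

Every honest path now has fewer than $\ell$ steps. Apply (8) to the last $\ell$ steps leading to each of the at most $d^2$ checkpoints, or to all of those steps if there are fewer. These sets are deterministic. With probability at least $1-1/d$, all honest paths have weight at most $3\ell+12\ln d\le K$. Lemma 1 completes the proof.

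*Part (a).* Put $L=16/\varepsilon$. By property 2, Markov's inequality and (8), the following two events both hold with probability at least $1-\varepsilon/8-o(1)$.

- The sum of $e^{w_t/4}$ over all training steps is at most $Ln$.
- The steps of each client have total weight at most $3D+12\ln d$.

On the first event, Jensen's inequality and $\ln u\le\sqrt u$ give, for every nonempty set $I$ of training steps,
$$w(I)\le4|I|\ln\frac{Ln}{|I|}\le4\sqrt{Ln|I|}.\tag{9}$$
Since $n\le d^3$, each single weight is at most $4\ln(Ln)\le K/3$ for large $d$.

Put $s=n/(d\ln d)$ and $s_0=c_0/(4\sqrt L)$. If $s\le s_0$, then (9) bounds the total weight of all steps by $K$, and we are done. So assume $s_0<s\le c\bar N$. Taking $c<s_0\ln2$ ensures $N\ge1$.

Suppose that both events hold and that some honest path has weight above $K$. Cut it after the shortest prefix of weight at least $K/3$. Both parts then have weight at least $K/3$. By the second event, the earlier part involves at least $k$ distinct clients. By (9), the later part has at least $\ell$ steps. Here
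$$k=\Big\lceil\frac K{9D+36\ln d}\Big\rceil,\qquad\ell=\Big\lceil\frac{K^2}{144Ln}\Big\rceil.$$

Mark the training steps in the least populated residue class of depths modulo $\ell$, breaking ties by a fixed rule. At most $n/\ell\le144Ls^2/c_0^2$ steps are marked. From each marked step, walk back toward $W_0$ and list the first $k$ distinct clients met, if there are that many. The later part of our path contains a marked step, and the list of that step contains only honest clients.

The lists are functions of $V$, which is independent of $\mathcal B$ under $Q$. Each list thus avoids $\mathcal B$ with probability at most $e^{-kN/M}$. Put $C_2=9+36/s_0$. Using $M\le d$ and $N\ge(N+1)/2$,
$$\frac{kN}M\ge\frac{c_0N}{9s+36}\ge\frac{c_0N}{C_2s}\ge\frac{c_0\ln(N+2)}{2C_2c}\ge2\ln(N+2)$$
whenever $c\le c_0/(4C_2)$.

Since $s\le c(N+2)$, the probability that some list avoids $\mathcal B$ is at most $144Lc^2/c_0^2$. This is at most $\varepsilon/8$ for small $c$. An honest path of weight above $K$ therefore exists with $Q$-probability at most $\varepsilon/4+o(1)$. Lemma 1 completes the proof. ∎

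## Appendix D: Proof of Theorem 2

*Step 1: An honest cluster exists.* Take $R=N+1$ in (b), and also in (a) when $N$ is at most a large constant $N_0$. The pigeonhole principle then gives an honest cluster, as in [1].

In the remaining case, take $R=\lceil8N/\ln N\rceil\le N$ uniformly random disjoint clusters of size $k=\lfloor M/R\rfloor$. Since $N<M/2$, a given cluster is honest with probability
$$p=\prod_{i=0}^{N-1}\Big(1-\frac k{M-i}\Big)\ge\Big(1-\frac{2k}M\Big)^N\ge e^{-4kN/M}\ge N^{-1/2}.$$
Two given clusters are both honest with probability $\prod_i(1-\frac{2k}{M-i})\le p^2$. By Chebyshev's inequality, no cluster is honest with probability at most $1/(Rp)$. This is at most $\varepsilon/4$ if $N_0$ is large. In (a), we have $R=O(\bar N)$ in both cases.

*Step 2: An honest cluster learns.* By rotational symmetry,
$$\Sigma:=\mathbb E[yxx^{\mathsf T}]=\lambda_1vv^{\mathsf T}+\lambda_2(I-vv^{\mathsf T}).$$
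With $Y=v^{\mathsf T}x$, assumption (A2) gives
$$\lambda_1=\mathbb E[Y^2f(Y)]\to\nu,\qquad\lambda_2=\frac{\mathbb E[(d-Y^2)f(Y)]}{d-1}\to0.$$
Put $\delta=\min\{\frac1{12},\frac\varepsilon{16\Lambda}\}$ and $a=\varepsilon/8$. For large $d$, we have $|\lambda_1|\ge|\nu|/2$ and $|\lambda_2|\le\delta|\lambda_1|$. For a constant $C_0\ge1$, set
$$B=\lceil C_0d\rceil,\qquad J=\lceil\log_2(\sqrt d/a)\rceil+1,\qquad\theta_j=\min\{2^ja/\sqrt d,\ \tfrac12\}.$$

Consider the first honest cluster and write $q_j=\Sigma u_j+e_j$. Given $u_j$, the vector $X=y(u_j^{\mathsf T}x)x$ satisfies $\mathbb E\|X\|^2=d$. By (3), it also satisfies $\mathbb E\|X\|^4\le3d^2$ and $\mathbb EXX^{\mathsf T}\preceq3I$. Therefore $\mathbb E(v^{\mathsf T}e_j)^2\le3/B$, $\mathbb E\|e_j\|^2\le1/C_0$, and
$$\operatorname{Var}\|e_j\|^2\le\frac{\mathbb E\|X-\mathbb EX\|^4}{B^3}+\frac{2\operatorname{tr}(\operatorname{Cov}(X)^2)}{B^2}\le\frac{48d^2}{B^3}+\frac{18d}{B^2}=O(1/d).$$

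Take $C_0\ge\max\{8/(\delta\nu)^2,\ 64/(\nu^2a^3)\}$. By Chebyshev's inequality, the bounds
$$\|e_j\|\le\delta|\lambda_1|,\qquad|v^{\mathsf T}e_j|\le|\lambda_1|\theta_j/2\qquad(0\le j<J)$$
fail with total probability at most
$$O(J/d)+\sum_{j<J}\frac{12}{B\lambda_1^2\theta_j^2}\le a+o(1).$$
Also $|v^{\mathsf T}u_0|\ge\theta_0$, except with probability at most $a$ for large $d$.

Assume these bounds, and suppose $|v^{\mathsf T}u_j|\ge\theta_j$. The component of $q_j$ along $v$ has size at least $|\lambda_1|\theta_j/2$, and the rest has norm at most $2\delta|\lambda_1|$. The angle $\psi$ between $u_{j+1}$ and the line through $v$ thus satisfies $\cot\psi\ge\theta_j/(4\delta)\ge3\theta_j$. It follows that
$$|v^{\mathsf T}u_{j+1}|\ge\min\{\cot\psi,1\}/\sqrt2\ge\theta_{j+1}.$$
By induction, this holds for all $j<J$. Since $\theta_{J-1}=\frac12$, the final angle has $\tan\psi\le8\delta$, so $\min_\pm\|u_J\pm v\|\le8\delta$.

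The classifier loses $|f(v^{\mathsf T}x)|$ in conditional accuracy exactly where $f(u_J^{\mathsf T}x)$ has the wrong sign. Since $f$ is even, its total loss in accuracy is at most
$$\mathbb E|f(v^{\mathsf T}x)-f(u_J^{\mathsf T}x)|\le8\Lambda\delta\le\varepsilon/2.$$

*Step 3: Selection.* Take $b=\lceil24\varepsilon^{-2}\ln d\rceil$. The candidates are stored before the evaluation samples are drawn, and there are at most $d^2$ pairs of a client and a candidate. By Hoeffding's inequality, all honest estimates are within $\varepsilon/4$ of the truth, except with probability $2/d$. Honest clients form a majority, so the same holds for the medians.

The output is therefore within $\varepsilon/2$ of the best candidate, and within $\varepsilon$ of $\mathrm{Acc}^*$. The total failure probability is at most $\varepsilon/4+2a+o(1)\le\varepsilon$.

*Step 4: Cost.* Each cluster takes $K_0=J(B+1)=O(d\ln d)$ steps and has at least $M/(2R)$ members. A budget $D\ge2RK_0/M+1+Rb$ thus suffices. Since $M\le d$, this holds once $n\ge CRd\ln d$. The number of steps is $RK_0+MRb=O((N+1)d\ln d)$. ∎

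## Appendix E: Proof of Theorem 3

Fix $\mathcal B$ and work under $Q$. By Lemma 1, the indices of the winning clusters are functions of the reference set, the pairs $(z_t,y_t)$ and the AP's coins other than the partitions. They are therefore independent of the partitions. Conditionally on these indices, the winners of different rounds are entirely honest independently, each with probability at most
$$\Big(1-\frac1{N+1}\Big)^N\le\frac12.$$

There are at most $\bar n\le d^2$ rounds. So $\lceil5\ln d\rceil$ consecutive honest winners occur with probability at most $d^2\,2^{-5\ln d}\le1/d$.

Suppose that there is no such run. Every chain that an honest path meets, other than the first and the last, is a complete chain of an honest winner. The path thus meets at most $\lceil5\ln d\rceil+1\le6\ln d$ chains.

Number the chains in the order of their first steps. There are at most $d^2$ of them, and each is a predictable set of at most $S$ steps. By (8), all have weight at most $3S+12\ln d$, except with probability $1/d$.

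With $Q$-probability at least $1-2/d$, every honest path therefore has weight at most $6\ln d\,(3S+12\ln d)$. This is at most $K$ when $S\le c_0d/20$ and $d$ is large. Lemma 1 completes the proof. ∎
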